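\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}

\title{The information behind the cumulative Kolmogorov filter:\\ a sharp bound and a phase transition at one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the least mutual information between a continuous covariate and a response that is compatible with a given value $K$ of the cumulative Kolmogorov filter of \citet{KS}. It equals $-K-\log(1-K)$ for $K\ge 1/2$, while for $K\le 1/2$ the extremal copula involves the response only through its median split. For independent continuous variables, the same function is the large deviation rate of the sample filter. The correction to the log tail probability is $O(\log^2 n)$ at levels below $1/2$, of order $n^{1/5}$ up to logarithms at $1/2$, and of exact order $n^{1/3}$ at levels between $1/2$ and $1$.
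\end{abstract}

\section{Introduction}
Marginal screening, which goes back to \citet{FL}, ranks a large number of covariates by a score of their dependence with the response. Let $Y$ be a real response and let $X$ be one covariate, assumed to have a continuous distribution. When $Y$ is binary, the Kolmogorov filter \citep{MZ13} uses a two-sample Kolmogorov--Smirnov distance as the score. The fused filter \citep{MZ15} treats a general $Y$ by adding such scores over several slicings. The cumulative Kolmogorov filter (CKF) of \citet{KS} avoids choosing slices by averaging over every split of the covariate:
\begin{equation}\label{eq:K}
K=E\,k(X),\qquad k(x)=\sup_y\big|P(Y\le y\mid X\le x)-P(Y\le y\mid X>x)\big|.
\end{equation}
CKF was motivated by the information that slicing loses. This suggests asking how much information a CKF score guarantees. Given $K$, how small can the mutual information $I(X;Y)$ be, and which distribution attains the minimum?

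For constraints that are linear in the copula, this is the minimum information problem of \citet{MB}. It is solved numerically for Spearman's correlation \citep[see also][]{FG} and explicitly for a prescribed diagonal section \citep{BDDF}. For Kendall's correlation the solution is the limit of the Mallows model \citep{Starr,KKRW}, which has no phase transition, although transitions occur if the uniform reference measure is changed \citep{BDMW}. \citet{Hall} gives a tight bound in terms of total variation for binary pairs. These results do not cover \eqref{eq:K}, in which a separate supremum is taken at each split. The constraint $K\ge\kappa$ is not convex, and a whole curve of thresholds has to be optimized together with the copula.

The question is tied to the scores that pure noise can reach. Large deviation rates of rank statistics are classical \citep{Woodworth,Nikitin}, and the large deviation principle for permutations \citep{Trashorras,KKRW} expresses them as minimum information problems. That principle leaves the problem to be solved, and determines a log probability only up to $o(n)$. Finer results for nonlinear rank correlations, such as those of \citet{DHS}, concern moderate deviations of $U$-statistics. For CKF, Lemma B.1 of \citet{KS} bounds a deviation of size $\epsilon$, under any dependence, by a quantity of order $n\exp(-n\epsilon^2/128)$.

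In this paper we solve the minimum information problem for CKF explicitly and find a phase transition at $K=1/2$. We then go beyond the large deviation rate and show that the next term of the null tail has different orders below, at and above the transition. To our knowledge neither result has appeared before. Proofs are in the appendix.

\section{The least informative copula}
All logarithms are natural, and integrals without limits are over $(0,1)$. We write $w(u)=u(1-u)$ and $t(u)=\log\{u/(1-u)\}$. Define
\begin{equation}\label{eq:J}
\Lambda(\lambda)=\begin{cases}\int\log\cosh\{\lambda t(u)/2\}\,du,&0\le\lambda\le1,\\ \lambda-\log(1+\lambda),&\lambda\ge1,\end{cases}
\qquad J(\kappa)=\sup_{\lambda\ge0}\{\lambda\kappa-\Lambda(\lambda)\}.
\end{equation}
At $\lambda=1$ both branches have value $1-\log2$ and slope $1/2$. Thus $\Lambda'$ is an increasing Lipschitz bijection from $(0,\infty)$ to $(0,1)$, and each $\kappa\in(0,1)$ corresponds to one $\lambda=J'(\kappa)$ with $\Lambda'(\lambda)=\kappa$. In particular,
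$$
\lambda=\frac{\kappa}{1-\kappa}\quad\mbox{and}\quad J(\kappa)=-\kappa-\log(1-\kappa)\qquad\mbox{for }1/2\le\kappa<1 .
$$

For $s\in[0,1]$ let $\tau_s(u)=\min\{u/s,(1-u)/(1-s)\}$ be the tent with apex $s$, where $\tau_0(u)=1-u$ and $\tau_1(u)=u$. Put
$$
f_s(u)=\frac{\tau_s(u)^\lambda}{N(u)},\qquad
N(u)=\begin{cases}\{u^\lambda+(1-u)^\lambda\}/2,&\lambda\le1,\\ 1/(1+\lambda),&\lambda\ge1.\end{cases}
$$
For $\lambda\ge1$ these are the two-sided power densities of \citet{vDK}. Finally, for $v\in(0,1)$ let
$$
s(v)=\one_{\{v>1/2\}}\ \mbox{ if }\kappa\le\tfrac12,\qquad
s(v)=\min\Big\{1,\Big(\frac{v-1+\kappa}{2\kappa-1}\Big)_+\Big\}\ \mbox{ if }\kappa>\tfrac12 .
$$

\begin{theorem}\label{thm:info}
Let $X$ have a continuous distribution and let $Y$ be any real random variable.
\begin{enumerate}
\item $I(X;Y)\ge J(K)\ge-K-\log(1-K)$.
\item For each $\kappa\in(0,1)$, with $\lambda=J'(\kappa)$, the function $(u,v)\mapsto f_{s(v)}(u)$ is a copula density. This copula has $K=\kappa$ and mutual information $J(\kappa)$.
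\item If $Y$ is also continuous, $K=\kappa\in(0,1)$ and $I(X;Y)=J(\kappa)$, then $(X,Y)$ or $(X,-Y)$ has this copula.
\end{enumerate}
\end{theorem}

Although CKF uses no fixed slices, its least informative copula is sliced. For $\kappa\le1/2$ the covariate depends on $Y$ only through the side of the median on which $Y$ falls. For $\kappa>1/2$ the two slices shrink to probability $1-\kappa$ each. A band of probability $2\kappa-1$ opens between them, in which the conditional mode moves continuously. The transition is of second order: $J''$ jumps from $1/\int wt^2=18/(\pi^2-6)$ to $4$.

\section{The null tail}
Given $n\ge2$ independent copies of $(X,Y)$, let $\hat k$ be the empirical version of $k$, and let
$$
\hat K=\frac1n\sum_{\ell=1}^{n-1}\hat k(X_{(\ell)}),
$$
where $X_{(\ell)}$ are the order statistics. \citet{KS} also include the term $\ell=n$, which adds the constant $1/n$ under their convention. We consider an uninformative covariate.

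\begin{assumption}\label{ass}
$X$ has a continuous distribution and is independent of $Y$.
\end{assumption}

\begin{theorem}\label{thm:finite}
Under Assumption \ref{ass}, for all $n\ge2$ and $\kappa\in(0,1)$,
$$
P\big(\hat K\ge\kappa+4/\sqrt n\big)\le\exp\{-nJ(\kappa)\}.
$$
\end{theorem}

The next theorem shows that the exponent cannot be improved, and that the transition reappears in the correction term.

\begin{theorem}\label{thm:second}
Under Assumption \ref{ass}, let $Y$ be continuous. Fix $\kappa\in(0,1)$, and define $r_n(x)$ by
$$
P(\hat K\ge\kappa+x)=\exp\{-nJ(\kappa)-nJ'(\kappa)x+r_n(x)\}.
$$
There are $c,C>0$ depending only on $\kappa$ such that, for all large $n$ and all $|x|\le n^{-1/2}$,
\begin{enumerate}
\item $-C\log n\le r_n(x)\le C\log^2n$ if $\kappa<1/2$;
\item $cn^{1/5}\le r_n(x)\le Cn^{1/5}\log^2n$ if $\kappa=1/2$;
\item $cn^{1/3}\le r_n(x)\le Cn^{1/3}$ if $\kappa>1/2$.
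\end{enumerate}
\end{theorem}

For a mean of independent and identically distributed variables, Chernoff's bound shows that the corresponding correction is never positive. For CKF at a level $\kappa\ge1/2$, the tail exceeds $e^{-nJ(\kappa)}$ by a stretched exponential factor. The lower bound shows where this factor comes from. When $\kappa>1/2$, the band splits into about $n^{1/3}$ pieces, and in each piece the data-driven thresholds add a constant to $n\hat K$ on average. This is the balance familiar from cube root asymptotics \citep{KP}.

\begin{corollary}\label{cor}
Fix $\kappa\in(0,1)$ and let $p=\lceil e^{nJ(\kappa)}\rceil$. Let $X_1,\ldots,X_p,Y$ be mutually independent and continuous, and let $\hat K_j$ be the score of $X_j$. There are $c,C>0$ such that, with probability tending to one, $\max_j\hat K_j-\kappa$ lies in
$$
[-Cn^{-1}\log n,\ Cn^{-1}\log^2n],\qquad[cn^{-4/5},\ Cn^{-4/5}\log^2n]\qquad\mbox{or}\qquad[cn^{-2/3},\ Cn^{-2/3}]
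$$
according as $\kappa<1/2$, $\kappa=1/2$ or $\kappa>1/2$.
\end{corollary}

Indeed, given the responses, the scores are independent with a law that does not depend on the responses. The number of scores reaching $\kappa+x$ is therefore binomial with mean $\{1+o(1)\}\exp\{r_n(x)-nJ'(\kappa)x\}$. With suitable constants, this mean tends to infinity at the left endpoints and to zero at the right ones. So the largest spurious score changes its behaviour at the dimension $p=e^{nJ(1/2)}=(2/\sqrt e)^n$.

\section{Two toy examples}
At $\kappa=1/2$ the extremal density is $2(1-u)$ for $v\le1/2$ and $2u$ for $v>1/2$. The copula is $uv+u(1-u)\min(v,1-v)$, so $k\equiv1/2$, and the mutual information is $\int2u\log(2u)\,du=\log2-1/2$. Splitting $Y$ instead of $X$ gives the score $\int\min(v,1-v)/\{4w(v)\}\,dv=(\log2)/2$. Hence the extremal property depends on which variable is split.

Continuity of $X$ cannot be dropped. If $X=Y$ is Bernoulli with success probability $\epsilon$, then $k(0)=1$ and $K\ge1-\epsilon$, whereas $I(X;Y)\to0$ as $\epsilon\to0$.

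\section{Discussions}
The proof of Theorem \ref{thm:info} bounds each Kolmogorov distance by a total variation distance. Part 1 therefore also holds for the total variation version of \eqref{eq:K}, which makes sense for a vector response. That version is half the mean Wasserstein distance between the conditional and marginal laws of $X$ on the logistic scale, so it is a multiple of the Wasserstein correlation of \citet{Wiesel}.

We have not determined whether $n^{-1/3}r_n(0)$ converges when $\kappa>1/2$, or whether the logarithmic gaps in the other two cases can be closed. The tail bounds concern covariates that are exactly independent of the response, and we make no claim for weakly dependent ones.

\begin{thebibliography}{99}\small
\bibitem[Berger(1971)]{Berger} Berger, T. (1971). \emph{Rate Distortion Theory}. Prentice-Hall.
\bibitem[Berwald(1947)]{Berwald} Berwald, L. (1947). Verallgemeinerung eines Mittelwertsatzes von J. Favard f\"ur positive konkave Funktionen. \emph{Acta Math.} 79.
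\bibitem[Bobkov and G\"otze(1999)]{BG} Bobkov, S. G. and G\"otze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163.
\bibitem[Borga et~al.(2024)]{BDMW} Borga, J., Das, S., Mukherjee, S. and Winkler, P. (2024). Large deviation principle for random permutations. \emph{Int. Math. Res. Not.}; arXiv:2206.04660.
\bibitem[Butucea et~al.(2015)]{BDDF} Butucea, C., Delmas, J.-F., Dutfoy, A. and Fischer, R. (2015). Maximum entropy copula with given diagonal section. \emph{J. Multivariate Anal.} 137.
\bibitem[Drton et~al.(2020)]{DHS} Drton, M., Han, F. and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. \emph{Ann. Statist.} 48.
\bibitem[Fan and Lv(2008)]{FL} Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70.
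\bibitem[Foster and Grassberger(2011)]{FG} Foster, D. V. and Grassberger, P. (2011). Lower bounds on mutual information. \emph{Phys. Rev. E} 83.
\bibitem[Freedman(1975)]{Freedman} Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3.
\bibitem[Hall(2013)]{Hall} Hall, M. J. W. (2013). Correlation distance and bounds for mutual information. arXiv:1307.2697.
\bibitem[Kenyon et~al.(2020)]{KKRW} Kenyon, R., Kr\'al', D., Radin, C. and Winkler, P. (2020). Permutations with fixed pattern densities. \emph{Random Structures Algorithms} 56.
\bibitem[Kim and Shin(2017)]{KS} Kim, A. K. H. and Shin, S. J. (2017). The cumulative Kolmogorov filter for model-free screening in ultrahigh dimensional data. arXiv:1701.01560.
\bibitem[Kim and Pollard(1990)]{KP} Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18.
\bibitem[{\L}ochowski(2013)]{Loch} {\L}ochowski, R. M. (2013). On a generalisation of the Hahn--Jordan decomposition for real c\`adl\`ag functions. \emph{Colloq. Math.} 132.
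\bibitem[Mai and Zou(2013)]{MZ13} Mai, Q. and Zou, H. (2013). The Kolmogorov filter for variable screening in high-dimensional binary classification. \emph{Biometrika} 100.
\bibitem[Mai and Zou(2015)]{MZ15} Mai, Q. and Zou, H. (2015). The fused Kolmogorov filter: a nonparametric model-free screening method. \emph{Ann. Statist.} 43.
\bibitem[Marton(1986)]{Marton} Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32.
\bibitem[Meeuwissen and Bedford(1997)]{MB} Meeuwissen, A. M. H. and Bedford, T. (1997). Minimally informative distributions with given rank correlation for use in uncertainty analysis. \emph{J. Stat. Comput. Simul.} 57.
\bibitem[Nikitin(1995)]{Nikitin} Nikitin, Y. (1995). \emph{Asymptotic Efficiency of Nonparametric Tests}. Cambridge University Press.
\bibitem[Starr(2009)]{Starr} Starr, S. (2009). Thermodynamic limit for the Mallows model on $S_n$. \emph{J. Math. Phys.} 50.
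\bibitem[Tan and Yao(1975)]{TY} Tan, H. H. and Yao, K. (1975). Evaluation of rate-distortion functions for a class of independent identically distributed sources under an absolute-magnitude criterion. \emph{IEEE Trans. Inform. Theory} 21.
\bibitem[Trashorras(2008)]{Trashorras} Trashorras, J. (2008). Large deviations for symmetrised empirical measures. \emph{J. Theoret. Probab.} 21.
\bibitem[van Dorp and Kotz(2002)]{vDK} van Dorp, J. R. and Kotz, S. (2002). The standard two-sided power distribution and its properties. \emph{Amer. Statist.} 56.
\bibitem[Wiesel(2022)]{Wiesel} Wiesel, J. (2022). Measuring association with Wasserstein distances. \emph{Bernoulli} 28.
\bibitem[Woodworth(1970)]{Woodworth} Woodworth, G. G. (1970). Large deviations and Bahadur efficiency of linear rank statistics. \emph{Ann. Math. Statist.} 41.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:info}}
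In the appendix, $c$ and $C$ are positive constants that may change from line to line. They are uniform for $\lambda$ in compact subsets of $(0,\infty)$, so any degeneracy as $\lambda\to1$ is displayed.

Fix $\lambda>0$ and put $Z=Nw^{-\lambda/2}$. Since $\int\log\tau_s=-1$ and $\int\tau_s^\lambda=\int N=1/(1+\lambda)$, we have
$$
f_1=e^{\lambda t/2}/Z,\qquad f_0=e^{-\lambda t/2}/Z,\qquad\int\log Z=-\int\log f_s=\Lambda(\lambda).
$$
Call $s\in[0,1]$ \emph{admissible} if $\lambda\ge1$ or $s\in\{0,1\}$. For such $s$, $f_s$ is a probability density whose distribution function lies strictly below the diagonal on $(0,s)$ and strictly above it on $(s,1)$.

For a density $g$ on $(0,1)$ with $\int g\log g<\infty$ and distribution function $G$, define
$$
h(u)=\frac{G(u)-u}{w(u)},\qquad\Delta(g)=\int g\log(gZ)-\frac\lambda2\int|h|.
$$
Both terms are finite. Indeed $\int g\log(1/w)<\infty$ by the entropy inequality, because $w^{-1/2}$ is integrable, and $\int|h|\le\int g\log(1/w)$ because
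\begin{equation}\label{eq:kernel}
\int\frac{|\one_{\{u\le x\}}-x|}{w(x)}\,dx=-\log w(u).
\end{equation}
Lemma \ref{lem:key} below shows that $\Delta\ge0$, with equality exactly at the admissible $f_s$. The function $Z$ plays the role of the dual multiplier in rate-distortion theory \citep{Berger}; see \citet{TY} for absolute error.

\medskip\noindent\textit{Part 1.}
We may assume $I(X;Y)<\infty$. Let $U=F_X(X)$, which is uniform, and regard $k$ as a function of $u=F_X(x)$. Let $g_Y$ be the conditional density of $U$ given $Y$, with associated function $h_Y$. Then $I(X;Y)=E\int g_Y\log g_Y$ and $Eh_Y(u)=0$, so
\begin{equation}\label{eq:tv}
k(u)=\sup_y\big|E\,\one_{\{Y\le y\}}h_Y(u)\big|\le\tfrac12E|h_Y(u)|.
\end{equation}
Since $E\int g_Y\log Z=\Lambda(\lambda)$, integration gives
\begin{equation}\label{eq:pop}
\lambda K\le I(X;Y)+\Lambda(\lambda)-E\Delta(g_Y).
\end{equation}
Hence $I(X;Y)\ge J(K)$. By Jensen's inequality, $\Lambda(\lambda)=\lambda+\int\log N\le\lambda-\log(1+\lambda)$ for every $\lambda$, which gives the second inequality.

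\medskip\noindent\textit{Part 2.}
Each $f_{s(v)}$ integrates to one in $u$. For $\lambda\le1$ the integral in $v$ is $(f_0+f_1)/2=1$. For $\lambda>1$ and uniform $V$, the law of $s(V)$ has atoms of mass $1/(1+\lambda)$ at $0$ and $1$, and density $(\lambda-1)/(\lambda+1)$ between them. The apexes $s\ge u$ then contribute
$$
u^\lambda\Big\{1+(\lambda-1)\int_u^1s^{-\lambda}ds\Big\}=u
$$
to $Ef_{s(V)}(u)$, and by symmetry the others contribute $1-u$. So we have a copula density. For this copula $\{v:h_v(u)>0\}=\{v:s(v)<u\}$ is a lower interval, and $\Delta(f_{s(v)})=0$. Thus \eqref{eq:tv} and \eqref{eq:pop} are equalities, and $I=\lambda K-\Lambda(\lambda)$. By Part 1, $\lambda$ attains the supremum defining $J(K)$. Therefore $K=\Lambda'(\lambda)=\kappa$ and $I=J(\kappa)$.

\medskip\noindent\textit{Part 3.}
Take $\lambda=J'(\kappa)$. By \eqref{eq:pop}, $g_Y=f_S$ for an admissible $S=S(Y)$, and \eqref{eq:tv} is an equality for almost every $u$.

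The condition $Ef_S\equiv1$ determines the law of $S$. This is clear for $\lambda<1$. For $\lambda\ge1$ it reads $u^\lambda a(u)+(1-u)^\lambda b(u)=1/(1+\lambda)$, where $a(u)=E[S^{-\lambda};S>u]$ and $b(u)=E[(1-S)^{-\lambda};S\le u]$. When $u$ is not an atom of $S$, differentiating $Ef_S(u)$ under the expectation gives $u^{\lambda-1}a(u)=(1-u)^{\lambda-1}b(u)$. Hence $a(u)=u^{1-\lambda}/(1+\lambda)$, which determines the law. So $S$ is distributed as $s(V)$, where $V=F_Y(Y)$.

Now $h_Y(u)\ne0$ almost surely for each $u\in(0,1)$, and the supremum in \eqref{eq:tv} is attained because $Y$ is continuous. Equality there means that $\{S<u\}$ is, up to a null set, a lower or an upper interval in $V$. These events are nested and have probabilities in $(0,1)$, so they are all lower or all upper intervals. Thus $S=s(V)$ or $S=s(1-V)$. \hfill$\square$

\begin{lemma}\label{lem:key}
Let $g$ be a density with $\int g\log g<\infty$.
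\begin{enumerate}
\item $\Delta(g)\ge0$, with equality if and only if $g=f_s$ for an admissible $s$.
\item If $\lambda<1$ and $G(x)=x$, then $\Delta(g)\ge c(1-\lambda)w(x)$.
\end{enumerate}
\end{lemma}

The case $\lambda\ge1$ is related to the inequality of \citet{Berwald} for concave functions, whose extremals are also tents.

\medskip\noindent\textit{Proof of Lemma \ref{lem:key}.}
The open set $\{u:G(u)\ne u\}$ is a union of disjoint intervals $(a,b)$, and $g=1$ almost everywhere outside it. Give such an interval type $e=1$ if $G(u)<u$ on it, and type $e=0$ otherwise. We have $\int_a^bg=b-a$. Integration by parts gives $\int_a^b|h|=(2e-1)\int_a^b(g-1)t$, where the boundary terms at $0$ and $1$ vanish because $\int g|t|<\infty$. Writing $\av$ for the average over $(a,b)$, let
$$
D_e(a,b)=(b-a)(\log\av f_e-\av\log f_e).
$$
The log-sum inequality yields
\begin{equation}\label{eq:exc}
\Delta(g)=\Lambda(\lambda)+\sum_{(a,b)}\int_a^b\{g\log(g/f_e)+\log f_e\}\ge\Lambda(\lambda)-\sum_{(a,b)}D_e(a,b),
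\end{equation}
with equality exactly when $g$ is proportional to $f_e$ on each interval. By concavity of the logarithm, $D_e$ is nonnegative and superadditive over adjacent intervals. Also $D_e(0,1)=\Lambda(\lambda)$.

\smallskip\noindent\textit{The case $\lambda\ge1$.}
With $W$ uniform on $(0,1)$ and $r=a/(b-a)$,
$$
D_1(a,b)/(b-a)=\log E(r+W)^\lambda-\lambda E\log(r+W).
$$
This equals $\Lambda(\lambda)$ at $r=0$. For $r>0$ its derivative has the sign of $\mathrm{Cov}\{(r+W)^\lambda,(r+W)^{-1}\}$, which is negative. So $D_1(a,b)\le(b-a)\Lambda(\lambda)$, with equality exactly when $a=0$. By reflection the same holds for $D_0$, with equality exactly when $b=1$. Now \eqref{eq:exc} gives $\Delta\ge0$. Equality holds exactly when the intervals are $(0,s)$ of type 1 and $(s,1)$ of type 0, and $g=f_s$.

\smallskip\noindent\textit{The case $\lambda<1$.}
We first show that
\begin{equation}\label{eq:mass}
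\int f_s\le1-c(1-\lambda)w(s),\qquad0\le s\le1.
\end{equation}
By symmetry let $0<s\le1/2$, and put $\rho(u)=\{f_s(u)+f_s(1-u)\}/2$. This continuous function equals $\{s^{-\lambda}+(1-s)^{-\lambda}\}f_1(u)/2$ on $(0,s]$, and is constant on $[s,1/2]$. Thus both $\rho$ and $N$ are nondecreasing on $(0,1/2)$. Let $W,W'$ be independent and uniform on $(0,1/2)$. Then $E\rho(W)=\int f_s$ and $E\rho(W)N(W)=EN(W)=1/(1+\lambda)$, so
$$
\frac{1-\int f_s}{1+\lambda}=\frac12E\big[\{\rho(W')-\rho(W)\}\{N(W')-N(W)\}\big].
$$
The integrand is nonnegative. Restrict it to the event $\{W\le s/4,\ W'\ge3/8\}$, which has probability $s/8$. There the second factor is at least $N(3/8)-N(1/8)\ge c(1-\lambda)$. The first is at least $\rho(3s/4)-\rho(s/4)\ge\frac38(1-3^{-\lambda/2})$, because $\rho(3s/4)\ge3/8$ and $(\log f_1)'(u)\ge\lambda/(2u)$ on $(0,1/2)$. This proves \eqref{eq:mass}.

The function $f_s$ is proportional to $f_1$ on $(0,s)$ and to $f_0$ on $(s,1)$. Concavity and \eqref{eq:mass} therefore give
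\begin{equation}\label{eq:two}
D_1(0,s)+D_0(s,1)\le\log\int f_s-\int\log f_s\le\Lambda(\lambda)-c(1-\lambda)w(s).
\end{equation}
Since $f_0+f_1=2$, we also have $D_1(a,b)-D_0(a,b)=(b-a)\{t(\av f_1/2)-\av t(f_1/2)\}$. The function $t$ is concave on $(0,1/2)$ and convex on $(1/2,1)$. Hence $D_0\le D_1$ on subintervals of $(0,1/2)$, and $D_1\le D_0$ on subintervals of $(1/2,1)$.

Now let $a\le1/2\le b$ be the solutions of $G(u)=u$ nearest to $1/2$ on either side. After reflecting $g$ if necessary, $(a,b)$ is empty or has type 1. By superadditivity, the last sum in \eqref{eq:exc} is at most $D_1(0,a)+D_1(a,b)+D_0(b,1)$. Thus \eqref{eq:two} gives
$$
\Delta(g)\ge c(1-\lambda)w(b)+\{D_1(0,b)-D_1(0,a)-D_1(a,b)\},
$$
and the term in braces is nonnegative. If $b\le3/4$ or $a=0$, part 2 follows at once. Otherwise let $\gamma$ be the ratio of the averages of $f_1$ over $(0,a)$ and $(0,b)$. As $f_1$ is strictly increasing, $\gamma\le1-c$. The term in braces is
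$$
a\log\frac1\gamma+(b-a)\log\frac{b-a}{b-\gamma a}\ge a\Big(\log\frac1\gamma-1+\gamma\Big)\ge ca .
$$
Every solution $x$ satisfies $x\le a$ or $x\ge b$, so part 2 follows again. Finally, $\Delta(g)=0$ excludes solutions in $(0,1)$, and in their absence \eqref{eq:exc} shows that $\Delta(g)=0$ exactly when $g$ is $f_0$ or $f_1$. \hfill$\square$

\section{Proof of Theorem \ref{thm:finite} and the upper bounds in Theorem \ref{thm:second}}
Breaking ties among the responses can only increase $\hat K$, so we assume there are none. Order the sample by $Y$. The variables $U_i=F_X(X_i)$ are independent and uniform; let $\Pi_i$ be their ranks. Then
$$
n\hat K=\sum_{\ell=1}^{n-1}\frac n{\ell(n-\ell)}\max_m|M_{\ell m}|,\qquad M_{\ell m}=\#\{i\le m:\Pi_i\le\ell\}-\frac{\ell m}n .
$$
Following the conditioning method of \citet{Marton}, fix $y$ with $P(\hat K\ge y)>0$ and let $Q=P(\cdot\mid\hat K\ge y)$. Expectations in this proof are under $Q$. The conditioning involves only the ranks. So under $Q$ the order statistics keep their law and remain independent of $\Pi$.

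Put $\xi_i(u)=\one_{\{U_i\le u\}}-u$, $S_m=\sum_{i\le m}\xi_i$ and $H(u)=\max_m|2S_m-S_n|$. If exactly $\ell$ of the $U_i$ are at most $u$, then $2S_m-S_n=2M_{\ell m}+(2m-n)(\ell/n-u)$. Choosing $m$ to maximize $|M_{\ell m}|$ gives
$$
H(u)\ge2\max_m|M_{\ell m}|+a_\ell(\Pi)(\ell/n-u)
$$
for some function $a_\ell$ of the ranks. The count equals $\ell$ with probability $p_\ell(u)=\binom n\ell u^\ell(1-u)^{n-\ell}$, independently of $\Pi$. For $0<\ell<n$, the beta integral gives
$$
\int\frac{p_\ell(u)}{w(u)}\,du=\frac n{\ell(n-\ell)},\qquad\int\Big(\frac\ell n-u\Big)\frac{p_\ell(u)}{w(u)}\,du=0 .
$$
It follows that
\begin{equation}\label{eq:beta}
2nE\hat K\le\int EH(u)/w(u)\,du .
\end{equation}

Let $g_i$ be the conditional density of $U_i$ given $U_1,\ldots,U_{i-1}$, with associated $h_i$, and let $\Delta_i=\Delta(g_i)$. The conditional mean of $\xi_i(u)$ is $\mu_i=wh_i$. Its conditional second moment is $\sigma_i^2=w+(1-2u)\mu_i\le w+|\mu_i|$. Symmetric functions of the sample have the same law under $P$ and $Q$, so
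\begin{equation}\label{eq:sums}
\sum_iE\sigma_i^2=nw,\qquad\sum_iE|\mu_i|\le\sum_iE|\xi_i|=2nw,\qquad\sum_iE\int g_i\log Z=n\Lambda(\lambda).
\end{equation}
The chain rule for relative entropy gives $\sum_iE\int g_i\log g_i=-\log P(\hat K\ge y)$. Define $\EE(u)=(EH-\sum_iE|\mu_i|)/w$. Then \eqref{eq:beta} and $E\hat K\ge y$ imply that, for every $\lambda>0$,
\begin{equation}\label{eq:master}
\log P(\hat K\ge y)\le-n\{\lambda y-\Lambda(\lambda)\}+R,\qquad R=\frac\lambda2\int\EE-\sum_iE\Delta_i .
\end{equation}
By Lemma \ref{lem:walk} below, for each $u$, each $b>0$ and each integer $q\ge1$, there are random $x_i\in[0,1]$ such that
\begin{equation}\label{eq:excess}
w\,\EE\le3b+\sum_iE\,e_i,\qquad e_i=\frac q{2b}(x_i+1/b)^{q-1}\sigma_i^2-x_i^q|\mu_i| .
\end{equation}
Also $\EE\le2n$ because $H\le\sum_i|\xi_i|$, so the set $\{w<1/n\}$ contributes $O(1)$ to $\int\EE$. We make three choices of $(q,b)$.

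\medskip\noindent\textit{(i) $R\le4\lambda\sqrt n$.}
Take $q=1$ and $b=\sqrt{nw/6}$. By \eqref{eq:sums}, $\EE\le\sqrt{6n/w}$. Since $\Delta_i\ge0$, we get $R\le\lambda\pi\sqrt{6n}/2\le4\lambda\sqrt n$. Theorem \ref{thm:finite} follows from \eqref{eq:master} with $\lambda=J'(\kappa)$ and $y=\kappa+4/\sqrt n$.

\medskip\noindent\textit{(ii) $R\le Cn^{1/3}$.}
Take $q=3$ and $1/b=\eta=(nw)^{-1/3}$. Using $3\eta x^2-ax^3/2\le16\eta^3/a^2$ for $x\ge0$ and $a>0$, we find
\begin{align*}
e_i&\le w(3\eta x_i^2-|h_i|x_i^3/2)+|\mu_i|(3\eta x_i^2-x_i^3/2)+3\eta^3\sigma_i^2\\
&\le16w\eta\min(1,\eta^2/h_i^2)+\eta^3(16|\mu_i|+3\sigma_i^2).
\end{align*}
By \eqref{eq:sums}, the expectations of the last terms sum to at most $35$. The integral of $\{3(nw)^{1/3}+35\}/w$ over $\{w\ge1/n\}$ is $O(n^{1/3})$.

For the remaining term, cover $(0,1)$ by the intervals $(s,2s]$, $s=1/4,1/8,\ldots$, and their mirror images. On each of them $\eta\le\eta_s=(ns/2)^{-1/3}$. We have $\min(1,\eta_s^2/h_i^2)=\int_{\eta_s}^\infty\one_{\{|h_i|\le a\}}2\eta_s^2a^{-3}da$, so part 1 of Lemma \ref{lem:stab} below gives
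$$
\int\eta\min(1,\eta^2/h_i^2)\,du\le C\sum_s\eta_s\big(s\eta_s+\sqrt{s\Delta_i}\big)\le C\big(n^{-2/3}+n^{-1/3}\sqrt{\Delta_i}\big).
$$
Since $Cn^{-1/3}\sqrt{\Delta_i}-\Delta_i\le C^2n^{-2/3}$, summing over $i$ proves the claim.

\medskip\noindent\textit{(iii) $R\le C(1-\lambda)^{-1/2}\log^2n$ for $\lambda<1$.}
Take $q=\lceil\log n\rceil$ and $b=Aq$, where $A=A_0(1-\lambda)^{-1/2}$ and $A_0\ge12$. If $x\le1/4$, then $(x+1/b)^{q-1}\le3^{1-q}\le3/n$. If $x>1/4$, then $(x+1/b)^{q-1}\le4e^{4/A}x^q\le6x^q$. Hence
$$
e_i\le wx_i^q\Big\{\frac3A(1+|h_i|)-|h_i|\Big\}+\frac{\sigma_i^2}n\le\frac{3w}A\one_{\{|h_i|\le4/A\}}+\frac{\sigma_i^2}n .
$$
For a large enough constant $A_0$, part 2 of Lemma \ref{lem:stab} gives $\frac{3\lambda}{2A}\int\one_{\{|h_i|\le4/A\}}\le\Delta_i$. What is left of $R$ is at most $C+CAq\int_{\{w\ge1/n\}}w^{-1}\le CA\log^2n$.

\medskip
Now set $y=\kappa+x$ in \eqref{eq:master}. For $\kappa>1/2$ use (ii), and for $\kappa<1/2$ use (iii), both with $\lambda=J'(\kappa)$. For $\kappa=1/2$ use (iii) with $\lambda=1-n^{-2/5}$. Since $\Lambda'$ is Lipschitz, $\lambda/2-\Lambda(\lambda)\ge J(1/2)-Cn^{-4/5}$. Also $n(1-\lambda)|x|\le n^{1/10}$, so $r_n(x)\le Cn^{1/5}\log^2n$. \hfill$\square$

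\begin{lemma}\label{lem:walk}
Let $\xi_1,\ldots,\xi_n$ be adapted variables with $|\xi_i|\le1$, conditional means $\mu_i$, conditional second moments $\sigma_i^2$ and partial sums $S_m$. For $b>0$ and an integer $q\ge1$, there are predictable $x_i\in[0,1]$ such that, with $e_i$ as in \eqref{eq:excess},
$$
E\max_m|2S_m-S_n|\le3b+\sum_iE(|\mu_i|+e_i).
$$
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem:walk}.}
We use the projected walk that underlies truncated variation \citep{Loch}. Let $z_0=0$, let $z_i$ be the point of $[-b,b]$ nearest to $z_{i-1}+\xi_i$, and let $o_i=z_{i-1}+\xi_i-z_i$. Then $S_m=z_m+\sum_{i\le m}o_i$, so $|2S_m-S_n|\le3b+\sum_i|o_i|$.

Let $\Phi$ be the even function with $\Phi(0)=0$ and $\Phi'(z)=1-(1-z/b)_+^q$ for $z\ge0$. Since $|\Phi'|=1$ outside $[-b,b]$, we have $|o_i|=\Phi(z_{i-1}+\xi_i)-\Phi(z_i)$. As $\Phi(z_n)\ge0$,
$$
\sum_i|o_i|\le\sum_i\{\Phi(z_{i-1}+\xi_i)-\Phi(z_{i-1})\}.
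$$
Put $x_i=1-|z_{i-1}|/b$. Then $|\Phi'(z_{i-1})|=1-x_i^q$, and $\Phi''\le(q/b)(x_i+1/b)^{q-1}$ almost everywhere within distance one of $z_{i-1}$. Taylor's formula and conditional expectation complete the proof. \hfill$\square$

\begin{lemma}\label{lem:stab}
Let $g$ be a density with $\int g\log g<\infty$, let $\Delta=\Delta(g)$, and let $a>0$.
\begin{enumerate}
\item For $0<s\le1/4$, the set $\{u\in(s,2s]:|h(u)|\le a\}$ has measure at most $C(sa+\sqrt{s\Delta})$. The same bound holds on $[1-2s,1-s)$.
\item If $\lambda<1$ and $a\le c\sqrt{1-\lambda}$, the set $\{u:|h(u)|\le a\}$ has measure at most $C\Delta/\sqrt{1-\lambda}$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem:stab}.}
We pass to a dual form, as in \citet{BG}. For measurable $\theta:(0,1)\to[-1,1]$ let
$$
\phi_\theta(u)=\int\theta(x)\frac{\one_{\{u\le x\}}-x}{w(x)}\,dx,\qquad g_\theta=e^{\lambda\phi_\theta/2}/Z .
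$$
By \eqref{eq:kernel}, $g_\theta\le1/N$ is bounded, and Fubini's theorem gives
\begin{equation}\label{eq:dual}
\int g\log(g/g_\theta)=\Delta(g)+\frac\lambda2\int(|h|-\theta h)\ge\Delta(g).
\end{equation}
Applying this and Lemma \ref{lem:key} to the density $g_\theta/\int g_\theta$ shows that $\int g_\theta\le1$ for every $\theta$.

For part 1, call the set $B$ and its measure $|B|$. We may assume $a\le1/2$ and $|B|>0$. Take $\theta=\sgn(h)\one_{B^c}$ and $\chi=\lambda\phi_{\one_B}/2$. The function $\bar g=g_\theta\cosh\chi$ is the average of $g_{\theta+\one_B}$ and $g_{\theta-\one_B}$. So $\int\bar g\le1$, and hence $\int g\log(g/\bar g)\ge0$. By \eqref{eq:dual},
$$
\int g\log\cosh\chi\le\Delta+\lambda a|B|/2 .
$$
For $u\le\inf B$ we have $\chi(u)=\frac\lambda2\int_Bdx/x\ge\lambda|B|/(4s)$. Moreover $G(\inf B)\ge s/2$, since $|h(\inf B)|\le1/2$. As $|B|\le s$, the left side is at least $c|B|^2/s$. Solving the quadratic inequality gives the bound, and reflection gives its mirror image.

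For part 2, let $d(y,z)=y\log(y/z)-y+z\ge0$. For $|e|\le1/2$,
\begin{equation}\label{eq:d}
d((1+e)y,z)=(1+e)d(y,z)+y\,d(1+e,1)+e(y-z)\le3d(y,z)+2e^2y .
\end{equation}
Here we used $d(1+e,1)\le e^2$ and $d(y,z)\ge y\log(1+e)-ez\ge e(y-z)-e^2y$, the latter being a consequence of $d(y,(1+e)z)\ge0$.

Suppose $|h(x)|\le a\le1/4$. Let $\tilde g=(1+e)g$, where $e$ is constant on each of $(0,x)$ and $(x,1)$ and is chosen so that these intervals receive masses $x$ and $1-x$. Then $|e|\le1/3$ and
$$
\int e^2g=\frac{\{G(x)-x\}^2}{G(x)\{1-G(x)\}}\le2a^2w(x).
$$
Take $\theta=\sgn h$, so that $\Delta=\int d(g,g_\theta)+1-\int g_\theta$. Part 2 of Lemma \ref{lem:key}, \eqref{eq:dual} and \eqref{eq:d} give
$$
c(1-\lambda)w(x)\le\Delta(\tilde g)\le\int d(\tilde g,g_\theta)+1-\int g_\theta\le3\Delta+4a^2w(x).
$$
If $a$ is at most a small multiple of $\sqrt{1-\lambda}$, it follows that $w(x)\le s_*:=C\Delta/(1-\lambda)$. Summing part 1 over the dyadic $s\le2s_*$ bounds the measure by $C(s_*a+\sqrt{s_*\Delta})\le C\Delta/\sqrt{1-\lambda}$. \hfill$\square$

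\section{Proof of the lower bounds in Theorem \ref{thm:second}}
We change measure to the extremal copula at a level $\kappa'$. Take $\kappa'=\kappa$ if $\kappa\ne1/2$, and $\kappa'=1/2+\beta n^{-2/5}$ if $\kappa=1/2$. The number $\beta\in(0,1)$ is chosen at the end, and the constants do not depend on it. In this section $\lambda=J'(\kappa')$, and $f_s$ and $s(v)$ belong to $\kappa'$. Put $\epsilon=(2\kappa'-1)_+$.

Order the sample by $X$. The variables $V_r=F_Y(Y_r)$ are independent and uniform, and
$$
n\hat K=\sum_{\ell=1}^{n-1}\sup_v|\Gamma_\ell(v)|,\qquad\Gamma_\ell(v)=\sum_{r=1}^n\alpha_{r\ell}\one_{\{V_r\le v\}},\qquad\alpha_{r\ell}=\frac{\one_{\{r\le\ell\}}}\ell-\frac{\one_{\{r>\ell\}}}{n-\ell}.
$$
Let $u_r=(r-1/2)/n$ and $v_\ell=1/2+\epsilon(\ell/n-1/2)$, and put $T=\sum_\ell\Gamma_\ell(v_\ell)\le n\hat K$. Under $\tilde P$, let the $V_r$ be independent with densities $v\mapsto f_{s(v)}(u_r)$. The log likelihood ratio is $\LL=\sum_r\log f_{s(V_r)}(u_r)$.

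Since $v\le v_\ell$ exactly when $s(v)\le\ell/n$, the contribution of $V_r$ to $T$ is a Riemann sum for
$$
\int_{s(V_r)}^1\frac{\one_{\{u_r\le z\}}-z}{w(z)}\,dz=\log\frac{\tau_{s(V_r)}(u_r)}{u_r}.
$$
The integrand has supremum and total variation $O(1/w(u_r))$, so the errors add up to $O(\log n)$. Also $\sum_r\log f_1(u_r)=-n\Lambda(\lambda)+O(\log n)$. Hence, for every sample,
\begin{equation}\label{eq:LT}
|\LL-\lambda T+n\Lambda(\lambda)|\le C_1\log n .
\end{equation}
The admissible $f_s$ are uniformly bounded and unimodal, so the functions $f_s\log f_s$ have uniformly bounded variation. By part 2 of Theorem \ref{thm:info}, $\tilde E\LL=nJ(\kappa')+O(1)$.

Next, there is a constant $C_2$ such that, whenever $|L-\tilde E\LL|\le cn$,
\begin{equation}\label{eq:window}
\tilde P(L\le\LL\le L+C_2)\ge cn^{-1/2}\exp\{-C(L-\tilde E\LL)^2/n\}.
\end{equation}
This follows by Cram\'er's tilting argument. Tilt $\tilde P$ by $e^{\vartheta\LL}$ with $|\vartheta|\le1/2$. The summands of $\LL$ remain independent, and their third absolute moments are bounded because the densities are bounded. If $u_r\in[1/8,1/4]$, the $r$th summand takes each of the separated values $\log f_0(u_r)$ and $\log f_1(u_r)$ with probability at least $c$. So the variance of $\LL$ is of order $n$, uniformly in $\vartheta$. Therefore some $|\vartheta|\le C|L-\tilde E\LL|/n$ makes the mean equal to $L$. For large $C_2$, the Berry--Esseen theorem gives the window tilted probability at least $n^{-1/2}$. Undoing the tilt and using $\tilde Ee^{\vartheta\LL}\ge e^{\vartheta\tilde E\LL}$ proves \eqref{eq:window}.

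Let $m=\lfloor(n\epsilon)^{1/3}\rfloor$, let $c_1$ be the constant of Lemma \ref{lem:gain} below (immaterial when $\epsilon=0$), and take
$$
L=\lambda\{n(\kappa+x)-c_1m\}-n\Lambda(\lambda)+C_1\log n .
$$
By \eqref{eq:LT}, $\hat K\ge\kappa+x$ on the event
$$
\mathcal A=\{L\le\LL\le L+C_2\}\cap\{n\hat K\ge T+c_1m\}.
$$
We have $L-\tilde E\LL=\lambda n(\kappa-\kappa')+O(\sqrt n)$. By \eqref{eq:window}, the first event has $\tilde P$-probability at least $cn^{-1/2}\exp\{-Cn(\kappa'-\kappa)^2\}$. The second event is certain if $\kappa<1/2$, and otherwise fails with probability at most $e^{-cm}$ by Lemma \ref{lem:gain}. This is negligible in comparison when $\kappa>1/2$. It is also negligible when $\kappa=1/2$ and $\beta$ is small, since then
$$
m\sim(2\beta)^{1/3}n^{1/5},\qquad n(\kappa'-\kappa)^2=\beta^2n^{1/5}.
$$
Now $P(\mathcal A)\ge e^{-L-C_2}\tilde P(\mathcal A)$ and $\lambda\kappa-\Lambda(\lambda)\le J(\kappa)$, so for large $n$,
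$$
r_n(x)\ge\lambda c_1m-Cn(\kappa'-\kappa)^2-|\lambda-J'(\kappa)|\sqrt n-C\log n .
$$
For $\kappa\ne1/2$ the two middle terms vanish, which gives parts 1 and 3. For $\kappa=1/2$ the third term is $O(n^{1/10})$, and a small fixed $\beta$ gives part 2. \hfill$\square$

\begin{lemma}\label{lem:gain}
There is $c_1>0$ such that $\tilde P(n\hat K<T+c_1m)\le e^{-cm}$ whenever $n\epsilon$ is large enough.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem:gain}.}
Choose disjoint blocks $B_1,\ldots,B_m$ in $[n/4,3n/4]$, each of $\lfloor n/(3m)\rfloor$ consecutive integers. Let $\bar v_j=v_{\max B_j}$ and $I_j=(v_{\min B_j},\bar v_j]$. The intervals $I_j$ are disjoint and have length of order $\epsilon/m$. Replacing the thresholds of block $j$ by $\bar v_j$ changes $T$ by
$$
W_j=\sum_r\zeta_{jr}(V_r),\qquad\zeta_{jr}(v)=\sum_{\ell\in B_j}\alpha_{r\ell}\one_{\{v_\ell<v\le\bar v_j\}} .
$$
This choice can be made separately in each block, so $n\hat K\ge T+F$, where $F=\sum_j(W_j)_+$.

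The function $\zeta_{jr}$ vanishes outside $I_j$, and $|\zeta_{jr}|\le2/m$. For $n/8\le r<n/4$ it is at least $c/m$ on the upper half of $I_j$, where the density of $V_r$ is at least $c$. All the densities are at most $C$. Hence the variance of $W_j$ is of order $n\epsilon/m^3$, that is, it lies between two positive constants. Its mean is
$$
\tilde EW_j=\sum_{\ell\in B_j}\int_{v_\ell}^{\bar v_j}\sum_r\alpha_{r\ell}f_{s(v)}(u_r)\,dv .
$$
The inner sum equals $\{G(\ell/n)-\ell/n\}/w(\ell/n)+O(1/n)$, where $G$ is the distribution function of $f_{s(v)}$. This is $O(1/m)$, because $G(s(v))=s(v)$ and $|s(v)-\ell/n|\le1/m$. So $\tilde EW_j=O(n\epsilon/m^3)=O(1)$. The summands of $W_j$ are $O(1/m)$, and the Berry--Esseen theorem gives $\tilde P(W_j\ge1)\ge2c_1$ for some $c_1>0$ and all large $m$. Thus $\tilde EF\ge2c_1m$.

With the other variables fixed, $F$ is constant in $V_r$ outside $\bigcup_jI_j$, a set of probability $O(\epsilon)$, and differs from that constant by at most $2/m$. The Doob martingale of $F$ therefore has increments bounded by $a=4/m$, and its conditional variances sum to at most $\sigma^2=Cn\epsilon/m^2=O(m)$. The inequality of \citet{Freedman} states that $\tilde P(F\le\tilde EF-y)\le\exp\{-y^2/(2\sigma^2+2ay)\}$. Taking $y=c_1m$ completes the proof. \hfill$\square$

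\end{document}
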